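\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,framed}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Blk}{\mathcal{B}}

\title{Feature Selection for Ridge Regression with\\ Optimal Out-of-Sample Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well regularized least squares classification and ridge regression can predict at new points after unsupervised feature selection. We introduce residual score sampling, which selects $r$ features using the $n$ training inputs and $m$ unlabeled points from the test distribution. Once $r\ge Cn\log (2n)$, the normalized mean squared change in the predictions is $O((1+n/m)/r)$. This holds for every training set, label vector and regularization parameter, and for every test distribution on the unit ball. We prove a matching lower bound. Earlier guarantees are of order $n/r$, so $n$ unlabeled points gain a factor of $n$, and the resulting rate $1/r$ cannot be improved by seeing the labels. In the random design setting with regularization $\mu$ and effective dimension $d_\mu$, we preserve the risk bound of ridge regression with $O(d_\mu\log(2/\mu)+d_\mu/\epsilon)$ features, with no assumption on individual features. The two standard approaches provably fall short. Where our method has excess risk $O(\log r/r)$, sampling by leverage scores has worst-case excess risk $\Omega(1/\sqrt r)$, and every deterministic method has worst-case excess risk $\Omega(1)$.
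\end{abstract}

\section{Introduction}
Unsupervised feature selection keeps a few coordinates of the data, chosen without labels, and trains a predictor on them. Its purpose is to avoid measuring the other coordinates of future points. The guarantee one wants is therefore about future points: the new predictor should be close to the one trained on all features.

\citet{Dasgupta07} gave such a guarantee for Regularized Least Squares Classification (RLSC), using leverage-score sampling. \citet{PD15} sought a deterministic version, based on the spectral sparsification algorithm (BSS) of \citet{BSS09}, and also bounded the fixed design risk of ridge regression. In both papers, with $n$ training points and $r$ features, the bound on the squared change in a prediction is of order $n/r$, up to logarithms. This is much larger than the error of the predictor itself. For a noiseless linear target of unit norm, ridge regression has excess risk $O(1/n)$, and a bound of order $n/r$ preserves this only with about $n^2$ features.

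We show that the loss is real for these methods. A selected feature receives a large weight because it stands in for many features that look alike on the training set. If it behaves differently at a test point, as a rare word may in a new document, the weight amplifies the difference. Spectral approximation of the training kernel matrix does not control this effect.

We also show that the loss can be avoided. A few unlabeled points cannot tell us \emph{which features} will deviate, since there are too many features. They can tell us in \emph{which directions} of the $n$-dimensional training space the deviations accumulate. Sampling more features in those directions gives the optimal error.

\section{Our Contributions}
\textbf{An optimal test-point guarantee.} Given $m$ unlabeled points from an arbitrary test distribution, residual score sampling has normalized mean squared error
\[
O\left(\frac1r\Big(1+\frac nm\Big)\right)
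\]
for $r\ge Cn\log(2n)$, and no unsupervised method does better (Theorems~\ref{thm:main} and~\ref{thm:minimax}). The predictor is ordinary RLSC on the selected and rescaled features. The training set is arbitrary and need not come from the test distribution.

\textbf{One feature set for every learner.} Any predictor $\beta$ in the span of the training points can be moved onto the selected features. Its training predictions do not change, and its test predictions change by $O(\nrm\beta^2/r)$ in mean square (Corollary~\ref{cor:span}). This covers support vector machines, $\ell_2$-regularized logistic regression and principal component regression. It is the rate of Maurey's sampling argument \citep{Pisier81}, which selects features separately for each $\beta$. We select them before $\beta$ is known.

\textbf{Random design risk.} For every input distribution on the unit ball, $O(d_\mu\log(2/\mu)+d_\mu/\epsilon)$ features preserve the standard excess risk bound of ridge regression up to a factor $1+O(\epsilon)$. Only $\lceil 1/\mu\rceil$ unlabeled points are needed, and the term $d_\mu/\epsilon$ is optimal in the worst case (Theorems~\ref{thm:risk} and~\ref{thm:eps}).

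\textbf{Separation from existing methods.} Table~\ref{tab} compares the methods on a common problem. The deterministic lower bound also shows that the test-point bound of \citet[Theorem~1]{PD15} does not hold as stated (Section~\ref{sec:det}).

\begin{table}[ht]
\centering
\caption{Worst-case excess risk of a linear predictor on $r$ features. The inputs are i.i.d.\ in the unit ball, $y=\beta^Tx$ with $\nrm\beta\le1$, there are at least $r$ training points, and the dimension is unrestricted.}
\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Any deterministic method, even with labels & $\Omega(1)$ & Theorem~\ref{thm:det}\\ \hline
Leverage, ridge leverage or length-squared sampling & $\Omega(1/\sqrt r)$ & Theorem~\ref{thm:gram}\\ \hline
Residual score sampling & $O(\log r/r)$ & Theorem~\ref{thm:risk}\\ \hline
Any method, even with labels & $\Omega(1/r)$ & Theorem~\ref{thm:eps}\\ \hline
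\end{tabular}
\end{table}

\section{Background and Related Work}
\subsection{Notation}
We write $\nrm\cdot$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $e_k$ for the standard basis vectors. The letter $C$ denotes absolute constants. The training matrix $X\in\R^{d\times n}$ has one column per point and one row per feature, and $K=X^TX$.

\subsection{Matrix Sampling Formalism}
A feature selection is a diagonal matrix $W=\operatorname{diag}(w_1,\dots,w_d)\succeq0$. Feature $k$ is kept if $w_k>0$, and is then multiplied by $\sqrt{w_k}$. Thus $W=R^TR$ for the usual sampling and rescaling matrix $R$, and the new kernel matrix is $\tilde K=X^TWX$. A randomized method has \emph{budget} $r$ if it keeps at most $r$ features in expectation.

\subsection{RLSC Basics}
Fix $\lambda\ge0$ with $K+\lambda I\succ0$, and labels $y\in\R^n$. At a test point $q\in\R^d$, the predictions before and after selection are
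\[
f(q)=y^T(K+\lambda I)^{-1}X^Tq,\qquad \tilde f(q)=y^T(\tilde K+\lambda I)^{-1}X^TWq .
\]
For classification, $y\in\{\pm1\}^n$ and one takes signs. Define
\[
U=X(K+\lambda I)^{-1/2},\qquad a=(K+\lambda I)^{-1/2}y,\qquad z(q)=q-UU^Tq .
\]
Then $U^TU\preceq I$ and $\nrm{z(q)}\le\nrm q$. We call $z(q)$ the \emph{residual} of $q$. For $\lambda=0$, it is the component of $q$ orthogonal to the training points, and $\nrm a$ is the norm of the minimum-norm interpolant. For $\lambda>0$,
\begin{equation}\label{eq:a}
\nrm a^2=\min_{\beta}\ \big\{\lambda^{-1}\nrm{y-X^T\beta}^2+\nrm\beta^2\big\} .
\end{equation}
We measure squared errors in units of $\nrm a^2$.

Let $u_k^T$ be row $k$ of $U$. The ridge leverage scores are $\tau_k=\nrm{u_k}^2$, and their sum is $s\le n$. Features with $u_k=0$ affect neither predictor. We never select them, and omit them from all sums over features. Put
\begin{equation}\label{eq:def}
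A=I+U^T(W-I)U,\qquad g(z)=U^T(W-I)z,\qquad \xi(z)=A^{-1}g(z).
\end{equation}
Since $A=(K+\lambda I)^{-1/2}(\tilde K+\lambda I)(K+\lambda I)^{-1/2}$, we have $\tilde f(q)=a^TA^{-1}U^TWq$. Also $f(q)=a^TU^Tq$ and $U^TWq-AU^Tq=g(z(q))$. Hence, whenever $A$ is invertible,
\begin{equation}\label{eq:err}
\tilde f(q)-f(q)=a^T\xi(z(q)).
\end{equation}

\subsection{Ridge Regression Basics}\label{sec:ridge}
In the random design setting, the training pairs are i.i.d.\ copies of $(x,y)$ with $\nrm x\le1$, $\E y^2<\infty$ and $\operatorname{Var}(y\mid x)\le\sigma^2$. Let $f^*(x)=\E[y\mid x]$, which need not be linear. The excess risk of a predictor $f$ is $\Risk(f)=\E_x(f(x)-f^*(x))^2$. We identify a vector $\beta$ with the predictor $x\mapsto\beta^Tx$. Ridge regression is the predictor $f$ above with $\lambda=n\mu$, and we assume $1/n\le\mu\le1$. With $\Sigma=\E xx^T$ and $\hat\Sigma=XX^T/n$, define
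\[
d_\mu=\Tr\big(\Sigma(\Sigma+\mu I)^{-1}\big)\le\frac1\mu,\qquad
B_\mu=\min_\beta\big\{\Risk(\beta)+\mu\nrm\beta^2\big\}+\frac{\sigma^2d_\mu}n .
\]
\begin{lemma}[\citealp{MR22}, Lemma 2 and Theorem 1]\label{lem:mr}
We have $\E\Tr(\Sigma(\hat\Sigma+\mu I)^{-1})\le2d_\mu$. If $f^*$ is linear, then $\E\Risk(f)\le(1+\frac1{n\mu})^2B_\mu\le4B_\mu$.
\end{lemma}

\subsection{Related Work}
The closest papers are \citet{Dasgupta07} and \citet{PD15}. Later work replaced the rank by the stable rank or the effective dimension \citep{CNW16,CMM17,Avron17}, and gave another deterministic rule \citep{McCurdy18}. Those results concern the training matrix or the fixed design risk.

Out-of-sample bounds are known for random features \citep{Bach17,RR17,Li21}. They use the leverage scores of the population, or assume that the features are uniformly bounded. For the uniform measure on $d$ features, the latter reads $|x_k|\le C/\sqrt d$, which excludes sparse data such as text. We use neither assumption. Theorem~\ref{thm:gram} shows that empirical leverage scores lose a polynomial factor when the features are not bounded in this way.

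The vector $\xi$ in \eqref{eq:err} is the error of a subsampled regression of $q$ on $X$. Results on such regressions control $\nrm\xi^2$, at the scale $n/r$ \citep{DMM06,CP19,DWH22}. We need the error in a fixed direction to be $n$ times smaller. \citet{PSW17} obtained nearly this gain for randomized Fourier and Hadamard sketches, which mix all the features, and showed that leverage-score sampling does not have it. We obtain it with a sampling matrix, on average over the test distribution.

Our tools build on several earlier ideas. The barrier potential is from \citet{BSS09}, and its connection with online learning is from \citet{ALO15}. Learning a sampling distribution online has been used for variance reduction in optimization \citep{BKL18}. The normalized rank-one sums in Algorithm~1 resemble those of \citet{Tyler87}. \citet{DWH22} removed the bias of subsampled least squares by adding a determinantal sample to an independent one; for a regularized version with Poisson sample size, see \citet{Der19}. Lemma~\ref{lem:parts} is an instance of the point process identity of \citet{NZ79}. The new ingredients are the residual scores (Lemma~\ref{lem:scores}) and the directional variance bound (Lemma~\ref{lem:dir}).

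\section{Our main tools}
We use the following consequence of Lieb's concavity theorem \citep[Corollary 3.3]{Tropp12}. For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$,
\begin{equation}\label{eq:lieb}
\E\Tr e^{H+Z}\le\Tr\exp\big(H+\log\E e^Z\big).
\end{equation}
As in \citet{HKZ12}, we avoid dimension factors by working with the nonnegative function $\varphi(x)=e^x-1-x$.

\subsection{Residual Scores}
If feature $k$ is sampled at a rate proportional to $\pi_k$, then to first order the covariance of $\xi(z)$ is proportional to
\[
\Gamma=\sum_k\frac{\E[z_k^2]}{\pi_k}\,u_ku_k^T .
\]
We want $\Gamma$ to be small in every direction while $\sum_k\pi_k$ stays small. Algorithm~1 does this without estimating the $d$ numbers $\E[z_k^2]$.

\begin{framed}
\noindent\textbf{Algorithm 1: Residual scores}\\
\textbf{Input:} $U$, and vectors $z^{(1)},\dots,z^{(m)}\in\R^d$ of norm at most one.
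\begin{enumerate}
\item Set $S_0=0\in\R^{n\times n}$, and $b_t=1+t/m$ for $0\le t\le m$.
\item For $t=1,\dots,m$, compute
\[
P_t=(b_tI-S_{t-1})^{-1},\qquad G_t=\sum_k\big(z^{(t)}_k\big)^2\frac{u_ku_k^T}{\nrm{P_tu_k}^2},\qquad S_t=S_{t-1}+\tfrac14G_t .
\]
\item Return the scores $\pi_k=\frac1m\sum_{t=1}^m\nrm{P_tu_k}^2$.
\end{enumerate}
\end{framed}

For $d\ge n$ the running time is $O(mdn^2)$, compared with $O(rdn^2)$ for BSS.

\begin{lemma}\label{lem:scores}
Algorithm~1 is well defined, and its output satisfies
\[
\pi_k\ge\tau_k/4,\qquad \sum_k\pi_k\le s+\frac12\sum_{t}\nrm{z^{(t)}}^2 .
\]
If the $z^{(t)}$ are i.i.d.\ copies of $z$, then
\[
\E\,\Gamma\preceq\frac8mI,\qquad \E\nrm\Gamma\le\frac8m\big(2+\ln(2m+2)\big).
\]
\end{lemma}
\begin{proof}
We first show by induction that $0\preceq S_t\prec b_tI$. Given this for $t-1$, we have $P_t\succeq I/b_t\succeq I/2$. So $P_t\preceq2P_t^2$, and
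\[
\Tr(P_tG_t)\le2\Tr(P_t^2G_t)\le2\nrm{z^{(t)}}^2\le2 .
\]
Thus $F=\frac14P_t^{1/2}G_tP_t^{1/2}$ satisfies $0\preceq F\preceq I/2$, and $b_tI-S_t=P_t^{-1/2}(I-F)P_t^{-1/2}\succ0$. This completes the induction, and $P_t\succeq I/2$ gives $\pi_k\ge\tau_k/4$.

Let $\Phi(b,S)=\Tr((bI-S)^{-1}-b^{-1}I)$. For $0\preceq S\prec bI$, it is nonnegative and convex in $b$. Convexity and the inequality $(I-F)^{-1}\preceq I+2F$ give, respectively,
\begin{align*}
\Phi(b_t,S_{t-1})&\le\Phi(b_{t-1},S_{t-1})-\tfrac1m\Tr(P_t^2-b_t^{-2}I),\\
\Phi(b_t,S_t)&\le\Phi(b_t,S_{t-1})+\tfrac12\nrm{z^{(t)}}^2 .
\end{align*}
Since $\Phi(b_0,S_0)=0$, summing yields $\frac1m\sum_t\Tr(P_t^2-b_t^{-2}I)\le\frac12\sum_t\nrm{z^{(t)}}^2$. As $P_t^2\succeq b_t^{-2}I$ and $U^TU\preceq I$,
\[
\sum_k\nrm{P_tu_k}^2=\Tr(P_t^2U^TU)\le s+\Tr(P_t^2-b_t^{-2}I).
\]
Averaging over $t$ proves the bound on $\sum_k\pi_k$.

Let $\E_{t-1}$ denote expectation given $z^{(1)},\dots,z^{(t-1)}$, which determine $P_t$. By convexity of $x\mapsto1/x$, we have $m\Gamma\preceq\sum_t\E_{t-1}G_t$. Since $\sum_tG_t=4S_m\preceq8I$, we get $\E\,\Gamma\preceq8I/m$.

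Finally, put $Z_t=G_t/4$. Then $Z_t\succeq0$ and $\Tr Z_t\le1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\E_{t-1}e^{-Z_t}\preceq-\frac12\E_{t-1}Z_t$. Applying \eqref{eq:lieb} conditionally $m$ times shows that $Y=\sum_t(\frac12\E_{t-1}Z_t-Z_t)$ satisfies $\E\Tr e^Y\le n$. Also $\Tr Y\ge-m$, so $\E\Tr\varphi(Y)\le m$. The inequality $e^x\le2\varphi(x)+2$ now gives $\E e^{\lambda_{\max}(Y)}\le2m+2$, whence $\E\lambda_{\max}(Y)\le\ln(2m+2)$. The last claim follows from $m\Gamma\preceq8(Y+S_m)\preceq8(Y+2I)$.
\end{proof}

\subsection{Determinantal and Poisson Sampling}\label{sec:samp}
Fix $0<\eta\le1/8$ and rates $p_k\ge\tau_k/\eta$. Let $M_k$ be independent Poisson variables with means $p_k$. Independently, let $T$ be the determinantal random set with kernel $H=UU^T$, so that $\Pr(J\subseteq T)=\det H_{JJ}$ for every set $J$ of features. It exists because $0\preceq H\preceq I$, and it can be sampled in polynomial time \citep{HKPV06}. Set
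\begin{equation}\label{eq:w}
N_k=M_k+\mathbf 1[k\in T],\qquad w_k=N_k/p_k .
\end{equation}
We regard the quantities in \eqref{eq:def} as functions of $N=(N_k)$. Let $\chi$ be the indicator of the event $A\succeq I/2$, and let $\delta=\Pr(\chi=0)$.

\begin{lemma}\label{lem:basic}
We have $\delta\le2se^{-1/(8\eta)}$. For every $z\in\R^d$,
\[
\E\nrm{g(z)}^2\le2\eta\nrm z^2,\qquad \E\big[\chi\nrm{\xi(z)}^2\big]\le8\eta\nrm z^2 .
\]
\end{lemma}
\begin{proof}
Let $\theta=1/(2\eta)$, $Y_k=\theta(1-M_k/p_k)u_ku_k^T$ and $Y=\sum_kY_k$. Then $\theta(I-A)\preceq Y$. The Poisson moment generating function gives
\[
\log\E e^{Y_k}=p_k\,\varphi(-\theta\tau_k/p_k)\,\frac{u_ku_k^T}{\tau_k}\preceq\frac{\theta^2\eta}2u_ku_k^T=\frac{u_ku_k^T}{8\eta}.
\]
By \eqref{eq:lieb}, $\E\Tr e^Y\le\Tr e^{U^TU/(8\eta)}\le n+se^{1/(8\eta)}$. As $\E Y=0$, we get $\E\Tr\varphi(Y)\le se^{1/(8\eta)}$. If $\chi=0$, then $\lambda_{\max}(Y)\ge1/(4\eta)\ge2$, and so $\Tr\varphi(Y)\ge\frac12e^{1/(4\eta)}$. Markov's inequality gives the bound on $\delta$.

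Next, with $t_k=z_k/p_k$, write
\[
g(z)=\sum_k(M_k-p_k)t_ku_k+\sum_{k\in T}t_ku_k .
\]
The first sum is centered and independent of the second. Its second moment is $\sum_kz_k^2\tau_k/p_k\le\eta\nrm z^2$. The second moment of the other sum is
\[
\sum_k\tau_k^2t_k^2+\sum_{j,k}(\tau_j\tau_k-H_{jk}^2)H_{jk}t_jt_k\le2\sum_k\tau_k^2t_k^2\le2\eta^2\nrm z^2 .
\]
Here we used $H\preceq I$ and the Schur product theorem, by which $(H_{jk}^3)\succeq0$. This bounds $\E\nrm{g(z)}^2$. The last claim follows because $\nrm{A^{-1}}\le2$ when $\chi=1$.
\end{proof}

For a function $\Psi$ of $N$, write $\Psi^{+k}=\Psi(N+e_k)$ and $\Delta_k\Psi=\Psi^{+k}-\Psi$. Note that $A^{+k}=A+u_ku_k^T/p_k\preceq A+\eta I$.

\begin{lemma}\label{lem:parts}
The matrix $A$ is invertible almost surely. If $\Psi$ has polynomial growth and vanishes when $\chi=0$, then for every $z\in\R^d$,
\[
\E[\Psi\,\xi(z)]=\sum_kz_k\,\E\big[(\Delta_k\Psi)\,A^{-1}u_k\big].
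\]
\end{lemma}
\begin{proof}
Let $\kappa$ be a vector of nonnegative integers, and put $w_k=\kappa_k/p_k$. For every set $J$, we have $\Pr(M=\kappa-\mathbf 1_J)=\Pr(M=\kappa)\prod_{k\in J}w_k$. Moreover,
\[
\E\prod_{k\in T}w_k=\sum_J\det H_{JJ}\prod_{k\in J}(w_k-1)=\det\big(I+(W-I)UU^T\big)=\det A(\kappa).
\]
Hence $\Pr(N=\kappa)=\Pr(M=\kappa)\det A(\kappa)$, which proves the first claim.

If $\Psi(\kappa+e_k)\ne0$, then $A(\kappa)\succeq(\frac12-\eta)I\succeq I/4$. At such $\kappa$, the rank-one update formulas give $\det(A^{+k})\,(A^{+k})^{-1}u_k=\det(A)\,A^{-1}u_k$. Also $\Pr(M=\kappa+e_k)(\kappa_k+1)/p_k=\Pr(M=\kappa)$. Shifting the summation index by $e_k$ therefore yields
\[
\E[\Psi\,w_kA^{-1}u_k]=\E[\Psi^{+k}A^{-1}u_k],
\]
and both sums converge absolutely. It remains to substitute $\xi(z)=\sum_k(w_k-1)z_kA^{-1}u_k$.
\end{proof}

Our method combines the two tools.

\begin{framed}
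\noindent\textbf{Algorithm 2: Residual score sampling}\\
\textbf{Input:} $X$, $\lambda$, unlabeled points $q_1,\dots,q_m$, and an oversampling factor $\alpha$.
\begin{enumerate}
\item Run Algorithm~1 on $z(q_1),\dots,z(q_m)$, and set $p_k=\alpha\pi_k$.
\item Draw $W$ by \eqref{eq:w}. Repeat the draw until $\tilde K+\lambda I\succeq\frac12(K+\lambda I)$, that is, until $\chi=1$.
\item Return $W$.
\end{enumerate}
\end{framed}

\section{Theory}
We begin with one lemma for the upper bounds and one for the lower bounds. The first says that the first-order covariance controls the true error in each direction. The difficulty is that $A^{-1}$ and $g(z)$ are dependent, and $g(z)$ may be heavy-tailed. Separating them by Cauchy--Schwarz would lose the factor $s$ that we want to gain. We apply Lemma~\ref{lem:parts} twice instead.

\begin{lemma}\label{lem:dir}
In the setting of Section~\ref{sec:samp}, every fixed $z$ satisfies $\nrm{\E[\chi\,\xi(z)]}\le4\delta\nrm z$. Now let $z$ be random and independent of $N$, with $\nrm z\le1$, and let $G=\sum_k\E[z_k^2]\,u_ku_k^T/p_k$. Then, for every $a\in\R^n$,
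\[
\E\big[\chi\,(a^T\xi(z))^2\big]\le4\,a^TGa+\big(64\eta\nrm G+5\sqrt\delta+2\delta\sqrt s\big)\nrm a^2 .
\]
\end{lemma}
\begin{proof}
Each $\Delta_k\chi$ is $0$ or $1$, and
\begin{equation}\label{eq:bd}
\Delta_k\chi=1\quad\Longrightarrow\quad \chi=0,\quad \nrm{A^{-1}}\le4,\quad \nrm{(A^{+k})^{-1}}\le2 .
\end{equation}
Lemma~\ref{lem:parts} with $\Psi=\chi$ gives $\E[\chi\xi(z)]=\E[A^{-1}\sum_k(\Delta_k\chi)z_ku_k]$. The first claim follows from \eqref{eq:bd} and $\nrm U\le1$.

For the second claim, assume $\nrm a=1$. Fix $z$ for now, and write $\xi=\xi(z)$ and
\[
V=a^T\xi,\quad h_k=a^TA^{-1}u_k,\quad L_{jk}=u_j^TA^{-1}u_k,\quad \nu_k=p_k+L_{kk},\quad \phi_k=h_k^2/\nu_k .
\]

\emph{Step 1: an exact formula.} By the Sherman--Morrison formula,
\begin{equation}\label{eq:sm}
(A^{+k})^{-1}=A^{-1}-A^{-1}u_ku_k^TA^{-1}/\nu_k .
\end{equation}
Since $A^{+k}\Delta_k\xi=u_k(z_k-u_k^T\xi)/p_k$, this gives $\Delta_kV=h_k(z_k-u_k^T\xi)/\nu_k$. We use the product rule $\Delta_k(\chi\Psi)=\chi\Delta_k\Psi+\Psi^{+k}\Delta_k\chi$. Lemma~\ref{lem:parts}, applied to $\chi V$, gives
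\[
\E[\chi V^2]=\E\Big[\chi\sum_kz_k^2\phi_k\Big]-\sum_kz_k\E[\chi\phi_k\,u_k^T\xi]+E_1,\qquad E_1=\E\sum_kz_kh_kV^{+k}\Delta_k\chi .
\]
Applying it again, to each $\chi\phi_k$, we obtain
\begin{equation}\label{eq:exact}
\E[\chi V^2]=\E\Big[\chi\Big(\sum_kz_k^2\phi_k-\sum_{j,k}z_jz_kL_{jk}\Delta_j\phi_k\Big)\Big]+E_1-E_2,
\end{equation}
where $E_2=\E\sum_{j,k}z_jz_kL_{jk}\phi_k^{+j}\Delta_j\chi$.

\emph{Step 2: the terms $E_1$ and $E_2$.} When $\nrm{A^{-1}}\le4$, we have $|h_k|\le4\nrm{u_k}$, $\sum_k|z_kh_k|\le4$ and $\sum_k|z_kL_{jk}|\le4\nrm{u_j}$. When $\Delta_k\chi=1$, we have $|V^{+k}|\le2(\nrm{g(z)}+\nrm{u_k}|z_k|/p_k)$. By \eqref{eq:bd}, Cauchy--Schwarz and Lemma~\ref{lem:basic},
\[
|E_1|\le8\,\E\big[(1-\chi)(\nrm{g(z)}+\eta)\big]\le8\sqrt{2\eta\delta}+8\eta\delta\le5\sqrt\delta .
\]
When $\Delta_j\chi=1$, we have $\phi_k^{+j}\le4\tau_k/p_k\le4\eta$ for all $k$. Hence
\[
|E_2|\le16\eta\delta\sum_j|z_j|\nrm{u_j}\le2\delta\sqrt s .
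\]

\emph{Step 3: the double sum.} Suppose that $\chi=1$, and let $c_{jk}=L_{jk}/\sqrt{\nu_j\nu_k}$. Then $|c_{jk}|\le2\eta\le1/4$. By \eqref{eq:sm}, $h_k^{+j}=h_k-L_{jk}h_j/\nu_j$ and $\nu_k^{+j}=\nu_k(1-c_{jk}^2)$, including when $j=k$. Therefore
\[
|\Delta_j\phi_k|=\frac{\big|c_{jk}^2(\phi_j+\phi_k)-2c_{jk}h_jh_k/\sqrt{\nu_j\nu_k}\big|}{1-c_{jk}^2}\le\frac{|c_{jk}|}{1-|c_{jk}|}(\phi_j+\phi_k)\le2|c_{jk}|(\phi_j+\phi_k).
\]
By symmetry in $j,k$ and the arithmetic-geometric mean inequality,
\[
\sum_{j,k}|z_jz_kL_{jk}\Delta_j\phi_k|\le4\sum_{j,k}\phi_kL_{jk}^2\frac{|z_jz_k|}{\sqrt{\nu_j\nu_k}}\le2\sum_{j,k}\phi_kL_{jk}^2\Big(\frac{z_k^2}{p_k}+\frac{z_j^2}{p_j}\Big).
\]
We now average over $z$, and use the three bounds
\[
\sum_j\frac{L_{jk}^2}{p_k}\le4\eta\le\frac12,\qquad
\sum_jL_{jk}^2\frac{\E[z_j^2]}{p_j}=u_k^TA^{-1}GA^{-1}u_k\le4\nrm G\tau_k,\qquad
\sum_k\phi_k\tau_k\le4\eta .
\]
The last one follows from $\sum_kh_k^2\le4$. They show that the expression in parentheses in \eqref{eq:exact}, averaged over $z$, is at most
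\[
2\sum_k\E[z_k^2]\,\phi_k+32\eta\nrm G .
\]

\emph{Step 4: the single sum.} Since $\nu_k\ge p_k$,
\[
\sum_k\E[z_k^2]\,\phi_k\le(A^{-1}a)^TG(A^{-1}a)\le2a^TGa+2\nrm G\,\nrm{A^{-1}a-a}^2 .
\]
Now $A^{-1}a-a=-\xi(Ua)$, so Lemma~\ref{lem:basic} gives $\E[\chi\nrm{A^{-1}a-a}^2]\le8\eta$. The first term on the right of \eqref{eq:exact}, averaged over $z$, is thus at most $4a^TGa+64\eta\nrm G$. Step~2 completes the proof.
\end{proof}

For the lower bounds, we divide the features into disjoint blocks $\Blk_1,\Blk_2,\dots$ of size $D\ge2$. Let $v_i=\mathbf 1_{\Blk_i}/\sqrt D$. Let $\zeta_i=(e_k-e_l)/\sqrt2$, where $(k,l)$ is a uniformly random pair of distinct features in $\Blk_i$. These are unit vectors, and $\zeta_i$ is orthogonal to every $v_j$.

\begin{lemma}\label{lem:block}
Let $\tilde\beta\in\R^d$ vanish on at least half of $\Blk_i$, and let $t>0$. Suppose that some $J\subseteq\Blk_i$ with $|J|\le t$ satisfies $|\sum_{k\in\Blk_i\setminus J}\tilde\beta_k|\le\sqrt D/3$. Then
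\[
(v_i^T\tilde\beta-1)^2\ge\frac19\qquad\text{or}\qquad\E(\zeta_i^T\tilde\beta)^2\ge\frac1{18t}.
\]
\end{lemma}
\begin{proof}
If the first inequality fails, then $\sum_{k\in J}\tilde\beta_k\ge\sqrt D/3$, and so $\sum_{k\in J}\tilde\beta_k^2\ge D/(9t)$. Keeping only the pairs with one zero entry, we get
\[
\E(\zeta_i^T\tilde\beta)^2=\frac1{D(D-1)}\sum_{\{k,l\}\subseteq\Blk_i}(\tilde\beta_k-\tilde\beta_l)^2\ge\frac1{2D}\sum_{k\in\Blk_i}\tilde\beta_k^2\ge\frac1{18t}.\qedhere
\]
\end{proof}

\subsection{Our Main Theorems on RLSC}
Our first theorem makes no assumption on the training set or on its relation to the test distribution.

\begin{theorem}\label{thm:main}
Fix $X\in\R^{d\times n}$ and $\lambda\ge0$ with $K+\lambda I\succ0$. Let $q,q_1,\dots,q_m$ be i.i.d., with $m\ge1$ and $\nrm{z(q)}\le1$, and put $\rho=\E\nrm{z(q)}^2$. Run Algorithm~2 with $\alpha\ge256\ln(s+m+2)$. It has budget $r=\alpha(3s+m\rho)$, and for every $y\in\R^n$,
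\begin{equation}\label{eq:main}
\E\big(\tilde f(q)-f(q)\big)^2\le\frac{800}{\alpha m}\,\nrm a^2 .
\end{equation}
For $r>0$, the right side equals $\frac{800}{r}\left(\rho+\frac{3s}m\right)y^T(K+\lambda I)^{-1}y$. Moreover, let $\xi=\xi(z(q))$ and $\bar\xi=\E[\xi\mid q,q_1,\dots,q_m]$. Then
\begin{equation}\label{eq:aux}
\E\nrm\xi^2\le\frac{64\rho}\alpha,\qquad \nrm{\bar\xi}\le\frac{400}{\alpha m}\nrm{z(q)} .
\end{equation}
\end{theorem}
\begin{proof}
Condition on $q_1,\dots,q_m$. By Lemma~\ref{lem:scores}, the rates satisfy the assumption of Section~\ref{sec:samp} with $\eta=4/\alpha\le1/8$. Let $\Theta=s+m+2$. Lemma~\ref{lem:basic} gives
\[
\delta\le2se^{-\alpha/32}\le2s\Theta^{-4}e^{-\alpha/64}\le\Theta^{-2}e^{-\alpha/64}.
\]
Thus $\delta\le1/2$, $\delta\sqrt s\le\sqrt\delta$ and $\sqrt\delta\le48/(\alpha m)$. The output has the law \eqref{eq:w} conditioned on $\chi=1$. So the expectation of a function $\Psi$ of the output is $\E[\chi\Psi]/(1-\delta)$, where $1/(1-\delta)\le2$.

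The expected number of features is therefore at most $2(\alpha\sum_k\pi_k+s)$. By Lemma~\ref{lem:scores}, its average over $q_1,\dots,q_m$ is at most $\alpha(3s+m\rho)$. The bounds \eqref{eq:aux} follow in the same way from Lemmas~\ref{lem:basic} and~\ref{lem:dir}.

Finally, apply Lemma~\ref{lem:dir} to \eqref{eq:err}, with $G=\Gamma/\alpha$, and average over $q_1,\dots,q_m$. By Lemma~\ref{lem:scores} and the inequality $2+\ln(2m+2)\le4\ln\Theta$,
\[
\E\big(\tilde f(q)-f(q)\big)^2\le2\left(\frac{32}{\alpha m}+\frac{256}\alpha\cdot\frac{32\ln\Theta}{\alpha m}+\frac{7\cdot48}{\alpha m}\right)\nrm a^2\le\frac{800}{\alpha m}\nrm a^2 .\qedhere
\]
\end{proof}

For classification, Markov's inequality shows that for every $\gamma>0$, the two classifiers disagree with probability at most $\Pr(|f(q)|\le\gamma)+800\nrm a^2/(\alpha m\gamma^2)$.

The case $\lambda=0$ applies to any learner whose output lies in the span of the training points.

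\begin{corollary}\label{cor:span}
Let $X$ have rank $n$, let $r\ge1024\,n\ln(2n+2)$, and let $q$ have any distribution on $\R^d$. From $X$ and $n$ independent copies of $q$, one can select $W$ with budget $r$ so that the following holds. For every $\beta$ in the column span of $X$, the vector $\tilde\beta=WX\tilde K^{-1}X^T\beta$ is supported on the selected features, satisfies $X^T\tilde\beta=X^T\beta$, and has
\[
\E\,\frac{(\tilde\beta^Tq-\beta^Tq)^2}{\nrm{q^\perp}^2}\le\frac{3200\,\nrm\beta^2}r .
\]
Here $q^\perp$ is the component of $q$ orthogonal to the span, and $0/0=0$.
\end{corollary}
\begin{proof}
Take $\lambda=0$ and $y=X^T\beta$, so that $z(q)=q^\perp$ and $\nrm a=\nrm\beta$. By \eqref{eq:err}, the error is linear in $q^\perp$. Apply Theorem~\ref{thm:main} with $m=n$ and $\alpha=r/(4n)$ to the point $q/\nrm{q^\perp}$, replaced by $0$ when $q^\perp=0$.
\end{proof}

The next theorem gives the exact rate in terms of the numbers of features and unlabeled points.

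\begin{theorem}\label{thm:minimax}
Let $n,m\ge1$ and $r\ge1024\,n\ln(2n+2)$. Consider methods with budget $r$ that select features using $X$, $\lambda$ and $m$ i.i.d.\ points from a test distribution on the unit ball.
\begin{enumerate}
\item There is a method with $\E(\tilde f(q)-f(q))^2\le\frac{3200}r\big(1+\frac nm\big)\nrm a^2$ on every instance.
\item For every method, there is an instance with $\lambda=0$ and $y\in\{\pm1\}^n$ on which
\[
\E\big(\tilde\beta^Tq-f(q)\big)^2\ge\frac1{2304\,r}\Big(1+\frac nm\Big)\nrm a^2 .
\]
Here $\tilde\beta$ is any vector supported on the selected features. It may depend on $y$ and on the test distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, apply Theorem~\ref{thm:main} with $\min(m,n)$ points and $\alpha=r/(4n)$.

For the second, take $n$ blocks of size $D\ge8r$. Let $X=[v_1,\dots,v_n]F$, where $F$ is an invertible $n\times n$ matrix with entries $\pm1$. Instance $i$ has labels $y=X^Tv_i\in\{\pm1\}^n$, so $f(q)=v_i^Tq$ and $\nrm a=1$. Its test point is $v_i$ with probability $\theta$, is $\zeta_i$ with probability $\theta$, and is $0$ otherwise. The error of $\tilde\beta$ is then
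\[
\theta\,(v_i^T\tilde\beta-1)^2+\theta\,\E(\zeta_i^T\tilde\beta)^2 .
\]
We apply Lemma~\ref{lem:block} with $J$ the set of selected features in $\Blk_i$.

First let $\theta=1/2$. With probability at least $1/2$ we have $|J|\le2r$. So the expected error is at least $1/(144r)$, even if the selection uses $y$ and the test distribution.

Next let $\theta=1/(4m)$. With probability at least $1/2$, all $m$ unlabeled points are $0$. Given this event, the law of the selected set does not depend on $i$, and its expected size is at most $2r$. Hence, for some $i$, we have $|J|\le4r/n$ with conditional probability at least $1/2$. On that instance, the expected error is at least $\frac14\cdot\theta\cdot\frac n{72r}=\frac n{1152\,mr}$. The larger of the two bounds proves the claim.
\end{proof}

\subsection{Our Main Theorems on Ridge Regression}
We now work in the random design setting of Section~\ref{sec:ridge}.

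\begin{theorem}\label{thm:risk}
Let $1/n\le\mu\le1$ and $\epsilon\in(0,1]$. Run Algorithm~2 with $\lambda=n\mu$, with $m=\lceil1/\mu\rceil$ further unlabeled inputs, and with $\alpha=\max\{256\ln(5/\mu),\,C/\epsilon\}$. It has budget
\[
7\alpha d_\mu=O\Big(d_\mu\log\frac2\mu+\frac{d_\mu}\epsilon\Big),
\]
and ridge regression on the selected features satisfies
\begin{equation}\label{eq:risk}
\E\Risk(\tilde f)\le(1+\epsilon)\,\E\Risk(f)+\epsilon B_\mu .
\end{equation}
In particular, if $f^*$ is linear, then $\E\Risk(\tilde f)\le(1+2\epsilon)(1+\frac1{n\mu})^2B_\mu$.
\end{theorem}
\begin{proof}
We have $s\le\Tr(K)/\lambda\le1/\mu$, so $s+m+2\le5/\mu$. Thus Theorem~\ref{thm:main} applies conditionally on $X$. The quantity $s=\Tr(\hat\Sigma(\hat\Sigma+\mu I)^{-1})$ is concave in $\hat\Sigma$, so $\E s\le d_\mu$. Since $z(q)=\mu(\hat\Sigma+\mu I)^{-1}q$, Lemma~\ref{lem:mr} gives
\[
\E\rho\le\mu\,\E\Tr\big(\Sigma(\hat\Sigma+\mu I)^{-1}\big)\le2\mu d_\mu .
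\]
As $m\le2/\mu$, the expected number of features is at most $7\alpha d_\mu$.

Write the label vector as $y^*+\omega$, where $y^*_i=f^*(x_i)$, and let $a^*=(K+\lambda I)^{-1/2}y^*$. By \eqref{eq:a},
\[
\mu\,\E\nrm{a^*}^2\le\min_\beta\big\{\Risk(\beta)+\mu\nrm\beta^2\big\}.
\]
Given $X$, the noise $\omega$ is centered and has covariance at most $\sigma^2I$. It is also conditionally independent of $\xi$ and $\bar\xi$, because the selection uses no labels. By \eqref{eq:main}, \eqref{eq:aux} and $1/m\le\mu$,
\begin{align*}
\E(a^T\xi)^2&\le\E(\xi^Ta^*)^2+\frac{\sigma^2}\lambda\E\nrm\xi^2\le\frac{800\mu}\alpha\E\nrm{a^*}^2+\frac{128\,\sigma^2d_\mu}{\alpha n}\le\frac{800}\alpha B_\mu,\\
\E(a^T\bar\xi)^2&\le\frac{400^2}{\alpha^2m^2}\Big(\E\nrm{a^*}^2+\frac{\sigma^2}\lambda\E\rho\Big)\le\frac{2\cdot400^2}{\alpha^2}B_\mu .
\end{align*}
The difference $f(q)-f^*(q)$ does not depend on the draw of $W$. Hence, by \eqref{eq:err},
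\begin{align*}
\E\Risk(\tilde f)&=\E\Risk(f)+2\,\E\big[(f(q)-f^*(q))\,a^T\bar\xi\big]+\E(a^T\xi)^2\\
&\le(1+1/\alpha)\,\E\Risk(f)+\alpha\,\E(a^T\bar\xi)^2+\E(a^T\xi)^2 .
\end{align*}
This gives \eqref{eq:risk} when $C$ is large enough. The last claim follows from Lemma~\ref{lem:mr}.
\end{proof}

The unlabeled points can be held out from the available sample. For $\mu=n^{-1/2}$, for example, only $\lceil\sqrt n\rceil$ are needed. In the setting of Table~\ref{tab}, we have $B_\mu\le\mu$. Taking $\epsilon=1$ gives excess risk at most $9\mu$ with $O(\mu^{-1}\log(2/\mu))$ features, which is the entry $O(\log r/r)$.

Since $d_\mu\le1/\mu$, the next theorem shows that the term $d_\mu/\epsilon$ cannot be reduced in the worst case.

\begin{theorem}\label{thm:eps}
For every $r\ge1$, there is a distribution with $\nrm x=1$ and $y=\beta^Tx$, $\nrm\beta=1$, on which every random vector $\tilde\beta$ with at most $r$ nonzero entries in expectation has $\E\Risk(\tilde\beta)\ge1/(144r)$. If $1/n\le\mu\le\epsilon\le1$ and $r<1/(1296\,\epsilon\mu)$, then no such predictor satisfies \eqref{eq:risk} with $\sigma=0$.
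\end{theorem}
\begin{proof}
Take one block of size $D\ge4r$ and $\beta=v_1$. Let $x$ be $v_1$ or $\zeta_1$ with equal probability. The first claim follows from Lemma~\ref{lem:block}, as in the case $\theta=1/2$ of Theorem~\ref{thm:minimax}.

If $n_1$ training points equal $v_1$, then ridge regression returns $\frac{n_1}{n_1+n\mu}v_1$. Since $n\mu\ge1$ and $n_1$ is binomial,
\[
\E\Risk(f)=\frac12\,\E\Big(\frac{n\mu}{n_1+n\mu}\Big)^2\le\E\frac{n^2\mu^2}{(n_1+1)(n_1+2)}\le4\mu^2 .
\]
The right side of \eqref{eq:risk} is thus at most $8\mu^2+\epsilon\mu\le9\epsilon\mu<1/(144r)$.
\end{proof}

\section{Other Feature Selection Methods}
We compare with existing methods through lower bounds. In both theorems below, the training and test points have the same distribution, $\nrm x=1$, and $y=\beta^Tx$ with $\nrm\beta=1$. By Lemma~\ref{lem:mr}, ridge regression on all features with $\mu=1/n$ then has expected excess risk at most $4/n$.

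\subsection{Deterministic Methods}\label{sec:det}
\begin{theorem}\label{thm:det}
Consider any deterministic algorithm that maps $n$ labeled examples to a vector $\tilde\beta\in\R^d$ with at most $r$ nonzero entries, where $1\le r\le d/(n+1)$. There is a distribution supported on two points for which $\E\Risk(\tilde\beta)\ge1/8$.
\end{theorem}
\begin{proof}
Let $\beta=v=\mathbf 1/\sqrt d$. Let $\tilde\beta$ be the output on $n$ copies of $(v,1)$. Write $\tilde\beta=cv+c'v'$, with $v'$ a unit vector orthogonal to $v$. Sparsity gives $c^2\le(r/d)\nrm{\tilde\beta}^2$, so
\begin{equation}\label{eq:sparse}
c'^2\ge c^2(d/r-1).
\end{equation}
Let $x=v'$ with probability $1/(2n)$, and $x=v$ otherwise. With probability at least $1/2$, all training points equal $v$. The excess risk is then at least
\[
\tfrac12(c-1)^2+\frac{c'^2}{2n}\ge\tfrac12\big((c-1)^2+c^2\big)\ge\frac14 .\qedhere
\]
\end{proof}

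Here $d_\mu\le2$, so residual score sampling attains excess risk $O(1/n)$ with $O(\log n)$ features.

The same example bears on Theorem~1 of \citet{PD15}. Take $n=1$, $X=v$, $y=1$ and $\lambda=0$. That theorem asserts that BSS with $r=O(1/\epsilon^2)$ changes the prediction by at most $\epsilon$ at every unit vector $q$ orthogonal to $v$. But the predictor after selection interpolates, so $c=1$. By \eqref{eq:sparse}, the change at $q=v'$ is at least $\sqrt{d/r-1}$. The gap is in their Lemma~7, which carries over to BSS an estimate proved for random sampling and a fixed vector. Their fixed design analysis does not use that lemma.

\subsection{Leverage-Score Sampling}
A \emph{Gram-score method} sees $n'\ge n$ inputs, including the $n$ training inputs, with Gram matrix $K'$. It gives feature $k$ the score $\psi_k=\psi(K',x^{(k)})\ge0$. Here $x^{(k)}\in\R^{n'}$ lists the values of that feature, $\psi$ is any function, and the scores are not all zero. The method draws weights such that, given the sample,
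\[
\Pr(w_k>0)\le r\psi_k\Big/\sum_j\psi_j,\qquad \E w_k\le1 .
\]
It then runs ridge regression. This class contains the usual importance sampling by leverage, rank-$k$ leverage, ridge leverage, squared-length and uniform scores, as well as their mixtures.

\begin{theorem}\label{thm:gram}
Fix $n'\ge n\ge1$, $r\ge1$ and $\lambda>0$, and a Gram-score method for each dimension $d$. There are a dimension and a distribution for which
\[
\E\Risk(\tilde f)\ge\frac1{576\lceil\sqrt r\rceil}.
\]
\end{theorem}
\begin{proof}
Take $\ell=\lceil\sqrt r\rceil$ blocks of size $D\ge16\ell+4n'$. Under distribution $i$, we set $\beta=v_i$. With probability $1/2$ the input is $v_j$ for a uniformly random $j$, and otherwise it is the noise vector $\zeta_i$. Thus
\[
\Risk(\tilde\beta)\ge\frac1{2\ell}(v_i^T\tilde\beta-1)^2+\frac12\E(\zeta_i^T\tilde\beta)^2 .
\]
Choose $i$ uniformly at random. Couple the $\ell$ distributions so that the samples differ only in the block that holds the noise vectors.

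With probability $1-O(n'^2/D)$, the sampled noise vectors have disjoint supports. Condition on such an outcome of the coupling. The noise vectors are then orthonormal and orthogonal to all $v_j$, so $K'$ does not depend on $i$. Call a feature \emph{touched} if it lies in the support of a sampled noise vector. There are at most $2n'$ touched features. All untouched features in $\Blk_j$ have the same values on the sample, and hence a common score $\bar\psi_j$ that does not depend on $i$.

The total score is at least $\frac D2\sum_j\bar\psi_j$. Let $J$ be the set of selected untouched features in $\Blk_i$. Given $i$, its expected size is at most $2r\bar\psi_i/\sum_j\bar\psi_j$, and is zero if $\bar\psi_i=0$. Averaging over $i$ gives $\E|J|\le2r/\ell\le2\ell$. So $|J|\le8\ell$ with probability at least $3/4$.

It remains to control the touched features. The predictor is $\tilde\beta=WX(\tilde K+\lambda I)^{-1}y$, and
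\[
\sum_{k:\,w_k>0}\tilde\beta_k^2/w_k=y^T\tilde K(\tilde K+\lambda I)^{-2}y\le n/\lambda .
\]
By Cauchy--Schwarz,
\[
\E\Big(\sum_{k\text{ touched}}|\tilde\beta_k|\Big)^2\le\frac n\lambda\,\E\sum_{k\text{ touched}}w_k\le\frac{2nn'}\lambda .
\]
This sum therefore exceeds $\sqrt D/3$ with probability at most $18nn'/(\lambda D)$.

When $|J|\le8\ell$, the vector $\tilde\beta$ has at most $8\ell+2n'\le D/2$ nonzero entries in $\Blk_i$. For large $D$, Lemma~\ref{lem:block} thus applies with $t=8\ell$, with overall probability at least $1/2$. In that case, $\Risk(\tilde\beta)\ge1/(288\ell)$. The claimed bound holds on average over $i$, and hence for some $i$.
\end{proof}

\section{Conclusion}
With $m$ unlabeled points and $r\ge Cn\log(2n)$ features, the optimal test error of unsupervised feature selection for RLSC is $\Theta((1+n/m)/r)$. Residual score sampling attains it, and preserves the random design risk bound of ridge regression with a number of features nearly linear in the effective dimension. In the worst case, leverage-score sampling needs quadratically more features for the same risk, up to logarithms, and deterministic selection needs a number that grows with $d$.

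Our guarantees hold in expectation and for each fixed label vector, and we have not optimized the constants. The lower bounds concern the squared loss of linear predictors; they do not cover clipped predictions or the zero-one loss. We leave open whether the logarithm in the oversampling factor can be removed, as BSS removes it for spectral approximation. An empirical study on document-term data also remains to be done.

\begin{thebibliography}{99}
\small

\bibitem[Allen-Zhu et~al.(2015)]{ALO15}
Allen-Zhu, Z., Liao, Z., and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{STOC}.

\bibitem[Avron et~al.(2017)]{Avron17}
Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. (2017). Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In \emph{ICML}.

\bibitem[Bach(2017)]{Bach17}
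Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. \emph{JMLR}, 18.

\bibitem[Batson et~al.(2009)]{BSS09}
Batson, J., Spielman, D., and Srivastava, N. (2009). Twice-Ramanujan sparsifiers. In \emph{STOC}.

\bibitem[Borsos et~al.(2018)]{BKL18}
Borsos, Z., Krause, A., and Levy, K. (2018). Online variance reduction for stochastic optimization. In \emph{COLT}.

\bibitem[Chen and Price(2019)]{CP19}
Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. In \emph{COLT}.

\bibitem[Cohen et~al.(2017)]{CMM17}
Cohen, M., Musco, C., and Musco, C. (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{SODA}.

\bibitem[Cohen et~al.(2016)]{CNW16}
Cohen, M., Nelson, J., and Woodruff, D. (2016). Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}.

\bibitem[Dasgupta et~al.(2007)]{Dasgupta07}
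Dasgupta, A., Drineas, P., Harb, B., Josifovski, V., and Mahoney, M. (2007). Feature selection methods for text classification. In \emph{KDD}.

\bibitem[Derezi\'nski(2019)]{Der19}
Derezi\'nski, M. (2019). Fast determinantal point processes via distortion-free intermediate sampling. In \emph{COLT}. arXiv:1811.03717.

\bibitem[Derezi\'nski et~al.(2022)]{DWH22}
Derezi\'nski, M., Warmuth, M., and Hsu, D. (2022). Unbiased estimators for random design regression. \emph{JMLR}, 23. arXiv:1907.03411.

\bibitem[Drineas et~al.(2006)]{DMM06}
Drineas, P., Mahoney, M., and Muthukrishnan, S. (2006). Sampling algorithms for $\ell_2$ regression and applications. In \emph{SODA}.

\bibitem[Hough et~al.(2006)]{HKPV06}
Hough, J., Krishnapur, M., Peres, Y., and Vir\'ag, B. (2006). Determinantal processes and independence. \emph{Probability Surveys}, 3.

\bibitem[Hsu et~al.(2012)]{HKZ12}
Hsu, D., Kakade, S., and Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. \emph{Electronic Communications in Probability}, 17.

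\bibitem[Li et~al.(2021)]{Li21}
Li, Z., Ton, J.-F., Oglic, D., and Sejdinovic, D. (2021). Towards a unified analysis of random Fourier features. \emph{JMLR}, 22. arXiv:1806.09178.

\bibitem[McCurdy(2018)]{McCurdy18}
McCurdy, S. (2018). Ridge regression and provable deterministic ridge leverage score sampling. In \emph{NeurIPS}. arXiv:1803.06010.

\bibitem[Mourtada and Rosasco(2022)]{MR22}
Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique}, 360. arXiv:2203.08564 (numbering as in this version).

\bibitem[Nguyen and Zessin(1979)]{NZ79}
Nguyen, X. and Zessin, H. (1979). Integral and differential characterizations of the Gibbs process. \emph{Mathematische Nachrichten}, 88.

\bibitem[Paul and Drineas(2015)]{PD15}
Paul, S. and Drineas, P. (2015). Feature selection for ridge regression with provable guarantees. arXiv:1506.05173.

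\bibitem[Pisier(1981)]{Pisier81}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem[Price et~al.(2017)]{PSW17}
Price, E., Song, Z., and Woodruff, D. (2017). Fast regression with an $\ell_\infty$ guarantee. In \emph{ICALP}. arXiv:1705.10723.

\bibitem[Rudi and Rosasco(2017)]{RR17}
Rudi, A. and Rosasco, L. (2017). Generalization properties of learning with random features. In \emph{NeurIPS}. arXiv:1602.04474.

\bibitem[Tropp(2012)]{Tropp12}
Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.

\bibitem[Tyler(1987)]{Tyler87}
Tyler, D. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Annals of Statistics}, 15.

\end{thebibliography}
\end{document}
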